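# Stochastic Coordinate Methods Need Only Logarithmically Many Passes for Regularized Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic coordinate descent (SCD) can minimize a regularized nonsmooth loss, such as the hinge loss, from partial subgradients alone. However, its known guarantee is no better than that of the batch subgradient method. With $N$ features it asks for about $Nn$ partial subgradients, where $n=G^2/(\lambda\epsilon)$, $G$ is the scale of the data, $\lambda$ is the $l_2$ regularization parameter and $\epsilon$ is the accuracy. We show that this product can be replaced by almost a sum. For every $\gamma>0$ and every average of Lipschitz convex losses of linear predictions, $O(N\log n+n^{1+\gamma})$ partial subgradients suffice. We also prove that $\Omega(N\log n)$ are necessary, so the complexity of problems with $N\ge n^{1+\gamma}$ is $\Theta(\log n)$ passes. In contrast, every batch method, randomized or not, needs polynomially many passes. The main tool is a binary expansion of the solution whose digits are ordinary subgradients.

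**Keywords:** Coordinate Descent Algorithms, Nonsmooth Losses, Oracle Complexity, Large-Scale Learning.

## 1 Introduction

Let $x_1,\dots,x_m\in\mathbb R^N$ be training examples and let $\phi_1,\dots,\phi_m:\mathbb R\to\mathbb R$ be convex and 1-Lipschitz. We consider the regularized learning problem

$$\min_{w\in\mathbb R^N}F(w)=\frac\lambda2\|w\|^2+f(w),\qquad f(w)=\frac1m\sum_{j=1}^m\phi_j(\langle x_j,w\rangle). \tag{1}$$

It includes support vector classification and regression, least absolute deviations and quantile regression. A primal coordinate method sees the loss through *partial subgradients*. One oracle call at $(w,i)$ returns

$$\nabla_if(w)=\frac1m\sum_{j=1}^m\phi_j'(\langle x_j,w\rangle)\,x_{ji}, \tag{2}$$

where $\phi_j'$ is a fixed selection of the subdifferential. We call $N$ oracle calls a *pass*. As usual for coordinate methods, bounds $M_i^2\ge\frac1m\sum_jx_{ji}^2$ on the scales of the features are given. We write

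$$G^2=\sum_iM_i^2,\qquad n=\frac{G^2}{\lambda\epsilon}\ge2,$$

and seek an *$\epsilon$-solution*, that is, a point with $F(w)\le\min F+\epsilon$.

Tao, Kong, Chu and Wu [14] gave an SCD algorithm for this oracle by applying dual averaging [16] to one random coordinate at a time. With the dimension made explicit, their rate amounts to $n$ passes, up to a logarithm. Later analyses of coordinate subgradient methods [4,19] keep the subgradient rate. Tao et al. regarded this rate as optimal. Yet they observed that SCD clearly outperforms its batch counterpart, and they left the comparison of runtime bounds open. For general Lipschitz convex functions given by function values, recent lower bounds [8,17] show that a product of the dimension and an accuracy term cannot be avoided.

Faster methods for (1) are known when the data and the individual losses can be read. Nesterov's smoothing [12] takes about $\sqrt n$ passes. Combined with accelerated coordinate descent [2], it takes about $N+\sqrt{Nn}$ operations on columns of the data. These methods change each $\phi_j$, which the oracle (2) does not allow. To our knowledge, every earlier bound for (2) uses a number of passes that is polynomial in $\min\{N,n\}$.

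In this paper we determine the complexity of (1) when the number of features is large.

- We give a stochastic coordinate method that uses $O(N\log n+n^{1+\gamma})$ calls, for any fixed $\gamma>0$. It needs no smoothness, margin, rank or error bound condition, and the bound does not depend on $m$. Almost the same bound holds with function values only.
- We prove a lower bound of $\Omega(N\log n)$ calls. The two bounds match for $N\ge n^{1+\gamma}$.
- We show that all batch methods need $\Omega(n^{1/6})$ passes. Coordinate access therefore reduces the worst-case number of passes exponentially.

The method rests on the following observation. The solution of (1) is a multiple of an average of subgradients, and reading one subgradient costs one pass. For a general convex set, approximating an average to accuracy $\delta$ can require $\delta^{-2}$ extreme points [11]. For the losses in (1), $\log_2(1/\delta)$ subgradients with weights $\frac12,\frac14,\frac18,\dots$ are enough. The points at which they should be read can be found from a small random sample of the coordinates.

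Several ingredients are borrowed. We use a one-dimensional form of randomized smoothing [6]. Solving on a random sketch and refining the result follows dual random projection [18] and the iterative Hessian sketch [13]. We also use recursive regularization [1], the hybrid proximal extragradient step [20] and multilevel telescoping [7]. Rounding one binary digit at a time is classical in discrepancy theory [10].

Section 2 presents the algorithm, Section 3 gives the lower bounds and Section 4 concludes. Proofs are in the Appendix.

## 2 SCD Algorithms for Nonsmooth Losses

The substitution $w\to(G/\lambda)w$, together with rescaling of $x_j$ and $\phi_j$, reduces (1) to the case $G=\lambda=1$ and $\epsilon=1/n$. We discard coordinates with $M_i=0$. Fix $0<\gamma\le1/20$. Constants may depend on $\gamma$, and $\tilde O$ hides powers of $\log n$ whose exponents depend only on $\gamma$. By decreasing $\epsilon$ we may assume that $n$ is large. All accuracy parameters below will be at least $n^{-3/4}$. The *cost* of a procedure is its number of oracle calls plus its number of sampled indices.

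We first smooth the loss along a single line. Draw $u\sim\mathcal N(0,n^{-6}I)$ once and put $d_j=\langle x_j,u\rangle$. These numbers are not known to the algorithm.

Since we work recursively on blocks of coordinates, we need a slightly more general object. An *instance of dimension $D$* consists of unknown $a_j\in\mathbb R^D$ and $c_j\in\mathbb R$, and known $M_i>0$ with $\frac1m\sum_ja_{ji}^2\le M_i^2$ and $\sum_iM_i^2=1$. Its oracle returns one coordinate of

$$g(p,s)=\frac1m\sum_j\phi_j'(c_j+\langle a_j,p\rangle+sd_j)\,a_j,\qquad s\in[0,1],$$

and its smoothed loss is

$$\bar f(p)=\frac1m\sum_j\int_0^1\phi_j(c_j+\langle a_j,p\rangle+sd_j)\,ds .$$

The original instance has $a_j=x_j$ and $c_j=0$, so that $g(p,s)=\nabla f(p+su)$. Almost surely $\bar f$ is differentiable, with $\nabla\bar f(p)=\int_0^1g(p,s)\,ds$. Also $|g_i(p,s)|\le M_i$.

Let $T_k(p)$ be the trapezoid rule with $k$ equal panels for this integral. One of its coordinates costs $k+1$ calls. Let

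$$Z(p)=\{t:\ \|t\|\le1,\ \ \bar f(q)\ge\bar f(p)+\langle t,q-p\rangle-n^{-2}\ \text{ for all }q\}$$

be the set of approximate subgradients at $p$. It contains $\nabla\bar f(p)$.

**Lemma 2.1.** *For every $p$ and $k\le n$:*

*i) $2\nabla\bar f(p)-g(p,\frac12)$ is within distance $1/n$ of $Z(p)$.*

*ii) $t=T_1(p)+k\,(T_{2k}(p)-T_k(p))$ is within distance $1/n$ of $Z(p)$, and $|t_i|\le2M_i$.*

*iii) $\|\nabla\bar f(p)-T_k(p)\|\le2/k$.*

All lemmas of this section are asserted on one event of high probability, defined at the start of the Appendix. The slack in Lemma 2.1 is needed only for Corollary 2.1.

For $b\in\mathbb R^D$ and $\mu\ge1$, let $p^*$ be the solution of

$$\nabla\bar f(p)+\mu p=b. \tag{3}$$

We distinguish two tasks:

- $\mathrm{Near}(\delta)$ asks for $p$ with $\mu\|p-p^*\|\le\delta$.
- $\mathrm{Solve}(\delta)$ asks for $p$ with $\|\nabla\bar f(p)+\mu p-b\|\le\delta$.

For $\delta\ge1$, the point $b/\mu$ solves both. A *block solver with overhead $Q\ge1$* performs $\mathrm{Solve}(\nu^{-1/2})$ on instances of dimension $\nu$ at cost at most $Q\nu$. We assume for now that one is available, and construct it in Lemma 2.6.

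The first procedure reproduces the gradient at $p^*$ by moving only a random block of coordinates.

> **Algorithm 1.** Match$(y,t,\mu;\eta,\delta)$
>
> 1. Draw $i_1,\dots,i_\nu$ independently with probabilities $M_i^2$, where $\nu=\lceil C(\eta\delta)^{-2}\log n\rceil$ and $C$ is a large constant.
> 2. Let $S$ be the $D\times\nu$ matrix with columns $e_{i_k}/(\sqrt\nu M_{i_k})$.
> 3. Run the block solver on the instance $v\mapsto\bar f(y+Sv)$, with parameter $\mu$ and right side $S^Tt$.
> 4. Return $q=y+Sv$.

The instance in step 3 has data $S^Ta_j$, offsets $c_j+\langle a_j,y\rangle$ and bounds $\nu^{-1/2}$. One call to its oracle is one call to the oracle of its parent. Only $\nu$ coordinates of $t$ are read.

**Lemma 2.2.** *Let $\eta,\delta\le1$, let $B\ge1$, and suppose $|t_i|\le BM_i$. Let $p^*$ solve (3) with $b=t+\mu y$. Then Algorithm 1 returns $q$ with*

$$\|\nabla\bar f(q)-\nabla\bar f(p^*)\|\le\eta\,\|t-\nabla\bar f(p^*)\|+B\delta .$$

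The point $q$ may be very far from $p^*$, and only its gradient is useful. Reading that gradient by the trapezoid rule would take $1/\delta$ passes. The next procedure removes this cost.

> **Algorithm 2.** Expand$(p,t;\delta)$
>
> Set $p_0=p$, $t_0=t$ and $k=\lceil\log_2(1/\delta)\rceil$.
>
> For $l=0,\dots,k-1$:
> 1. $p_{l+1}=$ Match$(p_l,t_l,1;\,1/k,\,\delta/k)$.
> 2. $t_{l+1}=2t_l-g(p_{l+1},\frac12)$.
>
> Return $\hat t=\sum_{l=1}^k2^{-l}g(p_l,\frac12)$.

The vectors $t_l$ and $\hat t$ are stored as formulas. Their coordinates are computed on demand.

**Lemma 2.3.** *Suppose $|t_i|\le2M_i$ and $\operatorname{dist}(t,Z(p))\le\delta<1$. Then $\|\hat t-t\|\le21\delta$. Algorithm 2 reads $\tilde O(\delta^{-2})$ coordinates of $t$, uses blocks of size $\tilde O(\delta^{-2})$ and has further cost $\tilde O(Q\delta^{-2})$.*

**Lemma 2.4.** *Given $p$ and $\delta<1$, a formula $\hat g$ with $\|\hat g-\nabla\bar f(p)\|\le\delta$ can be prepared in either of two ways.*

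*i) For any power of two $K$, the preparation costs $\tilde O(\delta^{-2}+Q(K\delta)^{-2})$ and uses blocks of size $\tilde O((K\delta)^{-2})$. Each coordinate of $\hat g$ then costs $K+\tilde O(1)$. No block is used if $K\ge4/\delta$.*

*ii) The preparation costs $\tilde O(Q\delta^{-2})$ and uses blocks of size $\tilde O(\delta^{-2})$. Each coordinate of $\hat g$ then costs $O(\log n)$, and $|\hat g_i|\le M_i$.*

We can now state the main algorithm. It has a parameter $\theta\ge2$.

> **Algorithm 3.** Nonsmooth SCD with binary expansion
>
> Let $J$ be the least integer with $\theta^J\ge4n^{1+20/\gamma}$, and let $\delta'=\delta/(2\theta J)$.
>
> For $k=0,\dots,J$:
> 1. Set $t=0$ and repeat $\lceil\log_\theta(5/\delta')\rceil$ times:
>    - $q=$ Match$((b-t)/\mu,\,t,\,\mu;\,1/\theta,\,\delta'/5)$;
>    - replace $t$ by all coordinates of the estimate of $\nabla\bar f(q)$ from Lemma 2.4 ii), at accuracy $\delta'/5$.
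> 2. Set $p_k=(b-t)/\mu$.
> 3. Replace $(b,\mu)$ by $(b+(\theta-1)\mu p_k,\ \theta\mu)$.
>
> Return $p_J$.

**Lemma 2.5.** *Steps 1 and 2 perform $\mathrm{Near}(\delta')$. With these steps, or with any other procedure for $\mathrm{Near}(\delta')$ in their place, Algorithm 3 performs $\mathrm{Solve}(\delta)$. As written, it uses blocks of size $\tilde O(\theta^4\delta^{-2})$ and costs*

$$O\big((1+\log_\theta n)^2D\log n\big)+\tilde O(Q\theta^4\delta^{-2}).$$

It remains to supply the block solver. We split each block problem into proximal steps that need lower accuracy, and solve these by Algorithm 3 with smaller blocks.

**Lemma 2.6.** *For dimensions $\nu\le n^{4/3}$ there is a block solver with overhead $Q=\tilde O(n^{3\gamma/2})$. Its recursion has at most $\lceil3/\gamma\rceil$ levels.*

**Theorem 2.1.** *For every $\gamma>0$ there is a randomized algorithm that, for every problem (1), returns an $\epsilon$-solution with probability at least $9/10$ using*

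$$O\big(N\log n+n^{1+\gamma}\big)$$

*partial subgradients. The constant depends only on $\gamma$.*

**Corollary 2.1.** *Suppose that only exact values of $f$ and a number $G^2\ge\frac1m\sum_j\|x_j\|^2$ are available. Put $n'=n\log_2(2N)$. For every $\gamma>0$, an $\epsilon$-solution can be found with probability at least $2/3$ from $O(N\log n'+n'^{\,1+\gamma})$ values.*

For $N\ge n^{1+\gamma}$, Theorem 2.1 replaces the $n$ passes of [14] by $O(\log n)$ passes with the same oracle. Corollary 2.1 shows that the product lower bound of [17] for general convex functions does not extend to the losses in (1).

## 3 Lower Bounds for Coordinate and Batch Methods

In this section an algorithm may be randomized, may query anywhere and may use unlimited computation. It has a fixed budget of calls and must return an $\epsilon$-solution with probability at least $2/3$. By rescaling, the complexity depends on $G$, $\lambda$ and $\epsilon$ only through $n$, which we take large.

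**Theorem 3.1.** *If $N\ge n^{1/3}$, every algorithm needs $\Omega(N\log n)$ partial subgradients. This holds already for hinge losses $\phi_j(\rho)=\max\{0,b_j-\rho\}$ with known margins $b_j$.*

**Theorem 3.2.** *If $N\ge n^{1/6}$, every algorithm that queries full subgradients of $f$ needs $\Omega(n^{1/6})$ of them. The same holds if it knows the losses and queries products with the data matrix and its transpose.*

Theorem 3.2 is a reduction from a lower bound of Dorn et al. [5], and its exponent is not optimized. It covers batch dual averaging, cutting plane methods and Nesterov's smoothing. Hence, for $N\ge n^{1+\gamma}$, the optimal number of passes is $\Theta(\log n)$ for coordinate methods and $n^{\Theta(1)}$ for batch methods.

## 4 Conclusion

We have shown that, when features are numerous, $l_2$ regularized nonsmooth losses can be minimized from partial subgradients in $\Theta(\log n)$ passes, and that no batch method comes close. Our bounds count oracle calls. They do not improve the running times known when the columns of the data can be read directly. The exact complexity for $N<n$ and the case of $l_1$ regularization remain open.

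## Appendix

We use the following inequality [15, Theorem 7.7.1].

**Matrix Bernstein Inequality.** *Let $X_k$ be independent symmetric random matrices with mean zero, $\|X_k\|\le L$ and $\sum_k\mathbf EX_k^2\preceq V$. Put $v=\|V\|$. For $\eta\ge\sqrt v+L/3$,*

$$\Pr\Big(\Big\|\sum_kX_k\Big\|\ge\eta\Big)\le8\,\frac{\operatorname{tr}V}{v}\exp\Big(-\frac{\eta^2/2}{v+L\eta/3}\Big).$$

**The good event.** Put

$$\bar d=\frac1m\sum_j|d_j|,\qquad\kappa=\frac1m\sum_{j:\,a_j\ne0}\|a_j\|^{3/2}|d_j|^{-1/2}.$$

A standard normal variable $z$ has $\mathbf E|z|^{-1/2}<2$. For the original instance, therefore, $\mathbf E\bar d\le n^{-3}$ and $\mathbf E\kappa\le2n^{3/2}$. We require $\bar d\le n^{-2}/4$ and $\kappa\le n^2$. By Markov's inequality this fails with probability $O(n^{-1/2})$.

At each call of Match we require two more properties.

- The new instance has $\kappa$ at most $n^3$ times that of its parent. Since $\mathbf E\|S^Ta_j\|^2=\|a_j\|^2$, the inequalities of Jensen and Markov bound the conditional probability of failure by $n^{-3}$.
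- Inequality (5) below holds. We will see that this also fails with conditional probability at most $n^{-3}$.

The algorithm makes fewer than $n^2$ calls of Match, so the whole event has probability $1-O(n^{-1/2})$. Instances are nested at most $\lceil3/\gamma\rceil$ deep, so on this event all of them have $\kappa\le n^{10/\gamma}$. The number of calls and the depth are fixed by the parameters and do not depend on the outcomes.

The function $\rho\mapsto\int_0^1\phi_j'(\rho+sd_j)\,ds$ is bounded by 1 and is $2/|d_j|$-Lipschitz. Using $\min\{1,z\}\le\sqrt z$ we obtain

$$\|\nabla\bar f(p)-\nabla\bar f(q)\|\le2\kappa\|p-q\|^{1/2}. \tag{4}$$

**Proof of Lemma 2.1**

Put $\rho_j=c_j+\langle a_j,p\rangle$ and $\alpha_j(s)=\phi_j'(\rho_j+sd_j)$. Each $\alpha_j$ is monotone. Let $I_j\subseteq[-1,1]$ be the interval with end points $\alpha_j(0)$ and $\alpha_j(1)$.

Suppose $\beta_j\in I_j$ for all $j$, and let $t=\frac1m\sum_j\beta_ja_j$. Then $|t_i|\le M_i$. Moreover $\beta_j\in\partial\phi_j(\rho_j+s_jd_j)$ for some $s_j\in[0,1]$. Since $\phi_j$ is 1-Lipschitz,

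$$\phi_j(\rho_j+h+sd_j)\ge\phi_j(\rho_j+sd_j)+\beta_jh-2|d_j|$$

for all $h$ and all $s\in[0,1]$. Averaging over $s$ and $j$ gives the inequality that defines $Z(p)$, with error $2\bar d$. So $t\in Z(p)$.

By monotonicity, $2\int_0^1\alpha_j$ lies between $\alpha_j(0)+\alpha_j(\frac12)$ and $\alpha_j(\frac12)+\alpha_j(1)$. Thus $2\int_0^1\alpha_j-\alpha_j(\frac12)\in I_j$. This proves i) with distance zero.

The integral of $\alpha_j$ and its trapezoid sum with $2k$ panels both lie between the left and right Riemann sums with $k$ panels. These two sums differ by $|I_j|/k$, and their midpoint is the trapezoid sum with $k$ panels. The trapezoid sum with one panel is the midpoint of $I_j$. This proves ii) with distance zero, and iii) with the bound $1/k$. ∎

**Proof of Lemma 2.2**

Put $\eta_0=\eta/2$, $\delta_0=\delta/14$ and $E=SS^T-I$. Let

$$h=t-\nabla\bar f(p^*)=\mu(p^*-y).$$

The vector $h$ does not depend on $S$. Let $A$ be the matrix whose rows are the $a_j/\sqrt m$ and $h/(B+1)$. Its $i$-th column has squared norm at most $2M_i^2$.

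Let $W=(AA^T+\delta_0^2I)^{-1/2}A$, with columns $w_i$. Put $\Sigma=WW^T$ and $\ell=2/\delta_0^2$. Then $\Sigma\preceq I$, $\|w_i\|^2\le\ell M_i^2$ and $\operatorname{tr}\Sigma\le\ell$. We have $WEW^T=\sum_kX_k$, where

$$X_k=\frac1\nu\Big(\frac{w_{i_k}w_{i_k}^T}{M_{i_k}^2}-\Sigma\Big),\qquad\|X_k\|\le\frac\ell\nu,\qquad\sum_k\mathbf EX_k^2\preceq\frac\ell\nu\Sigma .$$

Take for $V$ the matrix $\frac\ell\nu\Sigma$ with its top eigenvalue raised to $\ell/\nu$. Then $\operatorname{tr}V/v\le\ell+1$. For large $C$, the Bernstein inequality gives $\|WEW^T\|\le\eta_0$ with probability at least $1-n^{-3}$. In that case, for all $\xi$ and $\xi'$,

$$|\langle A^T\xi,EA^T\xi'\rangle|\le\eta_0\,(\|A^T\xi\|+\delta_0\|\xi\|)\,(\|A^T\xi'\|+\delta_0\|\xi'\|). \tag{5}$$

Let $e=\nabla\bar f(q)-\nabla\bar f(p^*)$. Then $e=A^T\xi$ with $\|\xi\|\le2$, and $h=A^T\xi'$ with $\|\xi'\|=B+1$. Put

$$X=\|e\|+2\delta_0,\qquad Y=\|h\|+(B+1)\delta_0 .$$

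The block solver guarantees $\mu v=S^T(h-e)+\zeta$ with $\|\zeta\|\le\nu^{-1/2}\le\delta_0$. Since $\nabla\bar f$ is monotone,

$$0\le\mu\langle e,q-p^*\rangle=-\|e\|^2+\langle e,E(h-e)\rangle+\langle S^Te,\zeta\rangle .$$

By (5), $\|S^Te\|\le2X$ and $\langle e,E(h-e)\rangle\le\eta_0XY+\eta_0X^2$. Also $\|e\|^2\ge X^2-4\delta_0X$. Hence $(1-\eta_0)X\le\eta_0Y+6\delta_0$, and

$$\|e\|\le X\le\eta\|h\|+(B+13)\delta_0\le\eta\|h\|+B\delta .\qquad∎$$

**Proof of Lemma 2.3**

By induction $|(t_l)_i|\le(3\cdot2^l-1)M_i$. Let $\Delta_l=\operatorname{dist}(t_l,Z(p_l))$, attained at $t'$. Let $p^*$ be the point of Lemma 2.2 in round $l$, and put $h=t_l-\nabla\bar f(p^*)=p^*-p_l$. Adding the inequalities

$$\bar f(p^*)\ge\bar f(p_l)+\langle t',h\rangle-n^{-2},\qquad\bar f(p_l)\ge\bar f(p^*)-\langle\nabla\bar f(p^*),h\rangle$$

gives $\|h\|^2\le\Delta_l\|h\|+n^{-2}$. So $\|h\|\le\Delta_l+1/n$. By Lemma 2.2,

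$$\|t_l-\nabla\bar f(p_{l+1})\|\le(1+1/k)(\Delta_l+1/n)+3\cdot2^l\delta/k .$$

Now write

$$t_{l+1}=2\big(t_l-\nabla\bar f(p_{l+1})\big)+\big(2\nabla\bar f(p_{l+1})-g(p_{l+1},\tfrac12)\big).$$

Lemma 2.1 i) and $1/n\le\delta/k$ give

$$2^{-(l+1)}\Delta_{l+1}\le(1+1/k)\,2^{-l}\Delta_l+6\delta/k .$$

Therefore $2^{-k}\Delta_k\le7(1+1/k)^k\delta\le20\delta$. Finally $t-\hat t=2^{-k}t_k$ and $\|t_k\|\le1+\Delta_k$, so $\|t-\hat t\|\le21\delta$.

There are $k=O(\log n)$ blocks, each of size $\tilde O(\delta^{-2})$. A coordinate of $t_l$ needs one coordinate of $t$ and $l$ oracle calls. This gives the cost. ∎

**Proof of Lemma 2.4**

i) Let $2^L$ be the least power of two that is at least $4/\delta$. By Lemma 2.1 iii), $\|\nabla\bar f(p)-T_{2^L}\|\le\delta/2$. If $K\ge2^L$, return $T_{2^L}$.

Otherwise let $k$ range over $K,2K,\dots,2^{L-1}$. Apply Expand to $t^{(k)}=T_1+k(T_{2k}-T_k)$ with accuracy $\delta_k=k\delta/(42L)$. This is allowed by Lemma 2.1 ii). Return

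$$\hat g=T_K+\sum_k\frac{\hat t^{(k)}-T_1}{k}.$$

With $t^{(k)}$ in place of $\hat t^{(k)}$, this expression telescopes to $T_{2^L}$. So $\|\hat g-T_{2^L}\|\le\sum_k21\delta_k/k\le\delta/2$.

A coordinate of $t^{(k)}$ costs $O(k)$. The preparation therefore costs $\sum_k\tilde O((k+Q)\delta_k^{-2})$, which is the stated bound. A coordinate of $\hat g$ costs $K+O(\log^2n)$.

ii) Apply i) with $K=1$ and accuracy $\delta/22$, and clip coordinate $i$ of the result to $[-M_i,M_i]$. The clipped vector is within $\delta/22$ of $\nabla\bar f(p)\in Z(p)$. Apply Expand to it with accuracy $\delta/22$. ∎

**Proof of Lemma 2.5**

In step 1 the error $\|t-\nabla\bar f(p^*)\|$ starts at most 1. By Lemma 2.2, one repetition turns an error $z$ into at most $z/\theta+2\delta'/5$. The final error is thus at most $\delta'/5+4\delta'/5$. Since $\mu(p_k-p^*)=\nabla\bar f(p^*)-t$, steps 1 and 2 perform $\mathrm{Near}(\delta')$.

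Let $(b_k,\mu_k)$ be the parameters in round $k$. Let $R_k(p)=\nabla\bar f(p)+\mu_kp-b_k$, with root $p_k^*$. Then

$$R_{k+1}(p)=R_k(p)+(\theta-1)\mu_k(p-p_k).$$

So $\|R_{k+1}(p_k^*)\|\le(\theta-1)\delta'$, and strong monotonicity gives

$$\|p_{k+1}^*-p_k^*\|\le\delta'(1/\mu_k-1/\mu_{k+1}).$$

By the triangle inequality, $\|p_J-p_k\|\le2\delta'/\mu_k$. By (4), $\mu_J\ge4\kappa^2n$ and $\delta'\ge1/n$,

$$\|R_J(p_J)\|\le\delta'+2\kappa(\delta'/\mu_J)^{1/2}\le2\delta'.$$

Hence $\|R_0(p_J)\|\le2\delta'+2(\theta-1)J\delta'\le\delta$.

There are $O((1+\log_\theta n)^2)$ repetitions in all. Each costs $O(D\log n)+\tilde O(Q\theta^4\delta^{-2})$. ∎

**Proof of Lemma 2.6**

Put $r=n^\gamma$. For $l=1,\dots,\lceil3/\gamma\rceil$ we construct a solver of level $l$ for all $\nu\le\min\{r^{l/2},n^{4/3}\}$, using level $l-1$ as its block solver. By Lemma 2.5 with $\theta=2$, it suffices to perform $\mathrm{Near}(\delta)$ a total of $O(\log n)$ times, where $\delta=\nu^{-1/2}/\Theta(\log n)$.

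Start from $y=b/\mu$, so that $\mu\|y-p^*\|\le1$. Repeat the following $\lceil3(r+1)\ln(1/\delta)\rceil$ times.

1. Obtain $q$ from $\mathrm{Solve}(\sqrt r\,\delta/4)$ with right side $b+r\mu y$ and parameter $(r+1)\mu$. Use Algorithm 3 with $\theta=2$, or the trivial solution if $\sqrt r\,\delta\ge4$.
2. Obtain $\hat g$ with $\|\hat g-\nabla\bar f(q)\|\le\delta/8$ from Lemma 2.4 i), where $\sqrt r\le K<2\sqrt r$.
3. Replace $y$ by $y^+=(b+r\mu y-\hat g)/((r+1)\mu)$.

Let $\bar y$ be $y^+$ with $\nabla\bar f(q)$ in place of $\hat g$. Step 1 gives $\mu\|\bar y-q\|\le\sqrt r\,\delta/(4(r+1))$. Let $\Psi(p)=\bar f(p)+\frac\mu2\|p\|^2-\langle b,p\rangle$. Then $\bar y$ minimizes the quadratic

$$\chi(p)=\langle\nabla\Psi(q),p-q\rangle+\frac\mu2\|p-q\|^2+\frac{r\mu}2\|p-y\|^2 .$$

Clearly $\chi(q)\ge0$. Strong convexity and $\Psi(p^*)\le\Psi(q)$ give $\chi(p^*)\le\frac{r\mu}2\|p^*-y\|^2$. On the other hand,

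$$\chi(p^*)-\chi(q)=\frac{(r+1)\mu}2\big(\|p^*-\bar y\|^2-\|q-\bar y\|^2\big).$$

With $U=\max\{\mu\|y-p^*\|,\delta\}$ we conclude that

$$\mu^2\|\bar y-p^*\|^2\le\frac{r+1/16}{r+1}\,U^2 .$$

Since $\mu\|y^+-\bar y\|\le\delta/(8(r+1))$,

$$\mu\|y^+-p^*\|\le\Big(1-\frac{15}{32(r+1)}+\frac1{8(r+1)}\Big)U\le\Big(1-\frac1{3(r+1)}\Big)U .$$

So the iteration performs $\mathrm{Near}(\delta)$.

For $l=1$ we have $\sqrt r\,\delta\ge32$ when $n$ is large, so no block is used. For $l>1$ all blocks have size $\tilde O(\nu/r)$, which is in the range of level $l-1$. By Lemmas 2.4 and 2.5, one repetition costs $\tilde O(\sqrt r\,\nu+Q_{l-1}\nu/r)$, where $Q_0=1$. There are $\tilde O(r)$ repetitions, so

$$Q_l=\tilde O(r^{3/2}+Q_{l-1}).$$

The number of levels depends only on $\gamma$, which proves the lemma. ∎

**Proof of Theorem 2.1**

Run Algorithm 3 on the original instance with $b=0$, $\mu=1$, $\delta=n^{-1/2}$ and $\theta=n^\gamma$. Its blocks have size $\tilde O(n^{1+4\gamma})\le n^{4/3}$, so Lemma 2.6 applies. Every accuracy parameter is at least $n^{-2/3}$ divided by a power of $\log n$. It is therefore at least $n^{-3/4}$, as assumed. The cost is

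$$O(N\log n)+\tilde O(n^{1+11\gamma/2}).$$

The second term also bounds the number of sampled indices, so Match is called fewer than $n^2$ times.

By strong convexity, the output minimizes $\bar f+\frac12\|\cdot\|^2$ to within $\delta^2/2=1/(2n)$. Since $|\bar f-f|\le\bar d\le n^{-2}/4$, it is a $1/n$-solution of (1). Replacing $\gamma$ by $\min\{\gamma/6,1/20\}$ gives the stated bound. ∎

**Proof of Corollary 2.1**

Work in a uniformly random orthonormal basis. One-dimensional marginals of the uniform measure on the sphere are subgaussian. With Jensen's inequality this gives

$$\mathbf E\exp\Big(\frac{cN}{G^2m}\sum_jx_{ji}^2\Big)\le2$$

for an absolute constant $c>0$. With probability $0.99$, the bounds $M_i^2=CG^2\log_2(2N)/N$ are therefore all valid. This replaces $n$ by $Cn'$, which we again call $n$.

We now use finite differences at perturbed points, as in [9]. Put $\tau=n^{-3}$. Whenever the algorithm produces a point $p$ at which $g(p,\cdot)$ is to be used, draw $\xi$ uniformly from $[0,\tau]$. Replace each $g_i(p,s)$ by the forward difference with step $h$, taken in the original space at the point that corresponds to $(p,s+\xi)$. This difference is bounded by $M_i$.

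We have $\int|\phi_j'(\rho+z)-\phi_j'(\rho)|\,d\rho\le2|z|$. In the original space, the expected deviation of the difference from $g_i(p,s+\xi)$ is therefore at most

$$\frac2m\sum_j|x_{ji}|\min\Big\{1,\frac{h|x_{ji}|}{\tau|d_j|}\Big\}\le2\kappa\sqrt{h/\tau}.$$

The number of points, nodes $s$ and coordinates is polynomial in $nN$. So for $h$ a sufficiently small power of $1/(nN)$, all deviations are at most $\tau M_i$ with probability $0.99$. The same bound then holds in every block instance.

The proof of Lemma 2.1 applies to $g(p,s+\xi)$. The shift changes $\bar f$ by at most $\tau\bar d$, so the resulting vectors still lie in $Z(p)$. It changes $\nabla\bar f$ by at most $2\tau$. The total additional errors in parts i), ii) and iii) are at most $5\tau$, $(2k+1)\tau$ and $3\tau$. These are within the slack of Lemma 2.1. The other proofs use the oracle only through that lemma and the bound $|g_i|\le M_i$, so Theorem 2.1 applies. ∎

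**Proof of Theorem 3.1**

Take $G=\lambda=1$, $\epsilon=1/n$ and $m=\lfloor(n/32)^{1/3}\rfloor$. By leaving at most half of the coordinates unused, we may assume that $m$ divides $N$.

Choose a uniformly random labeling $\sigma:\{1,\dots,N\}\to\{1,\dots,m\}$ that uses each label $N/m$ times. There are at least $(m!)^{N/m}\ge(m/e)^N$ such labelings. Put

$$x_{ji}=\sqrt{m/N}\,\mathbf 1\{\sigma(i)=j\},\qquad b_j=j/m^2,\qquad M_i^2=1/N .$$

Take $\phi_j'\in\{-1,0\}$. Then every answer of the oracle is $0$ or $-1/\sqrt{mN}$. For a fixed random seed, an algorithm with $T$ calls has at most $2^T$ possible outputs.

The $x_j$ are orthonormal and $0<b_j\le1/m$. The minimizer is therefore $w^*=\sum_jb_jx_j$, that is,

$$w_i^*=\sigma(i)\,m^{-3/2}N^{-1/2}.$$

An $\epsilon$-solution satisfies $\|w-w^*\|^2\le2/n$. Rounding its coordinates recovers $\sigma(i)$ for all but $8m^3N/n\le N/4$ indices. So one output is an $\epsilon$-solution for at most $2^Nm^{N/4}$ labelings. Success with probability $2/3$ forces

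$$2^T\,2^Nm^{N/4}\ge\tfrac23(m/e)^N .$$

Thus $T\ge\frac34N\log_2m-O(N)=\Omega(N\log n)$. ∎

**Proof of Theorem 3.2**

We use the following case of [5, Theorem 2.1], which is stated for Borel measurable algorithms. Let $k\ge6$. Consider quadratics $q(v)=\frac12v^THv-b^Tv$ on $\mathbb R^k$ with $0\prec H\preceq I$ and with minimizer $v^*$ in the unit ball. A randomized algorithm that minimizes all of them to accuracy $k^{-2}$ with probability $2/3$ needs at least $k^2/4096$ exact values of $q$.

Take $G=1$, $\lambda=\epsilon=n^{-1/2}$ and $k=\lfloor(n/9)^{1/6}\rfloor$, so that $3k^3\lambda\le1$. As before, assume that $k$ divides $N$. Let $P:\mathbb R^k\to\mathbb R^N$ be the isometry that repeats each coordinate $N/k$ times with the factor $\sqrt{k/N}$. Put

$$f(w)=\tfrac1k\|HP^Tw-b\|_1 .$$

This is of the form (1) with $M_i^2=1/N$.

Comparison with $Pv^*$ shows that an $\epsilon$-solution $w$ has $F(w)\le\frac32\lambda$. So $v=P^Tw$ satisfies $\|v\|\le\sqrt3$ and $\|Hv-b\|\le\frac32k\lambda$. Consequently

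$$q(v)-q(v^*)=\tfrac12\langle v-v^*,Hv-b\rangle\le3k\lambda\le k^{-2}.$$

Central differences give a gradient of $q$ exactly from $2k$ values. Hence $b$, a product with the data matrix or its transpose, and a subgradient of $f$ each cost $O(k)$ values of $q$. A batch method with $T$ queries thus yields a method with $O(k(T+1))$ values. It follows that $T=\Omega(k)=\Omega(n^{1/6})$. ∎
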